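\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dM}{d_{\mathcal M}}
\newcommand{\one}{\mathbf 1}

\title{On the Over-smoothing Theorem for Global Self-attention:\\ A Counterexample and Short Proofs of Corrected Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Deng makes two claims about adding Global Self-attention (GSA) to a Graph Convolutional Network (GCN). The features should approach the over-smoothing subspace asymptotically more slowly, and a single layer should be able to leave them strictly farther from it. We show that the first claim is false under the theorem's own assumptions, already on the 4-cycle. The theorem therefore has no proof at full strength. We prove the second claim for every nonzero weight matrix by a scaling argument, and we give short proofs of three corrected forms of the first. One of these concerns the actual softmax network and uses no approximation. We also replace the Ramsey argument in the companion theorem on overfitting by the pigeonhole principle, with a stronger conclusion.
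\end{abstract}

\section{Introduction}
The features of a deep Graph Convolutional Network \cite{kipf} tend toward a subspace $\mathcal M$ that records only degrees and connected components \cite{li,oono}. Wang and Deng \cite{wd} proposed to counter this over-smoothing by adding Global Self-attention, with a coefficient $\gamma>0$, to each layer. Write $H^{(l)}$ and $\hat H^{(l)}$ for the features without and with attention, and $\dM$ for the distance to $\mathcal M$. Their main theorem \cite[Theorem 4.6]{wd} consists of two statements.
\begin{itemize}
\item[(S1)] $\dM(\hat H^{(l)})=\omega\big(\dM(H^{(l)})\big)$ as $l\to\infty$.
\item[(S2)] For some common input to layer $l$ and some $\gamma$, we have $\dM(\hat H^{(l+1)})>\dM(H^{(l+1)})$.
\end{itemize}

Our aim was a simpler proof of this theorem. \textbf{We fall short of the full statement, because (S1) is false.} The argument in \cite{wd} compares upper bounds for the two distances and then treats the ratio of the bounds as the ratio of the distances. For every $\gamma>0$ we give an instance, satisfying all the assumptions of \cite{wd}, in which the true ratio stays between $1/2$ and $5/3$.

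The rest has short proofs. Statement (S2) follows by letting $\gamma$ grow. The comparison of upper bounds follows from one polar decomposition, under conditions that the original argument uses tacitly. We also prove (S1) itself in two settings with extra hypotheses. The first is the positive definite approximation of \cite{wd}, when ReLU clips nothing and the attention does not fade too quickly. The second is the actual network on a connected irregular graph, with nonnegative input and small nonnegative weights. No lemma of \cite{wd} or \cite{oono} is used in any proof.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the networks. Section~\ref{sec:theory} contains the positive results, Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
Li, Han and Wu \cite{li} explained over-smoothing as Laplacian smoothing, and Oono and Suzuki \cite{oono} proved an exponential upper bound on $\dM$ for ReLU networks. Rong et al.\ \cite{rong} justified DropEdge through its effect on this bound. Wang and Deng \cite{wd} took the same route for a layer modelled on \cite{zhang}. The idea of absorbing attention into an effective weight matrix is theirs, and we keep it. We know of no other proof of their theorem and no earlier correction.

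Later work is more cautious about attention. Wu et al.\ \cite{wu} proved that attention-based graph networks still over-smooth exponentially. Chen et al.\ \cite{chen} noted that a comparison between such networks and GCNs in \cite{wu} concerns only upper bounds, which may be loose. They computed exact rates for linear networks with and without residual connections, and theirs is the closest work we know to our comparison of true distances.

Two further ideas below are borrowed. Dong, Cordonnier and Loukas \cite{dong} showed that softmax attention contracts nearly equal features at a cubic rate. This is the mechanism behind our counterexample, and Lemma~\ref{lem:mask} is an explicit instance of it. The view of over-smoothing as power iteration, used in Theorem~\ref{thm:exact}, is developed by Roth \cite{roth}.

\section{The Global Self-attention Mechanism on GCNs}\label{sec:model}
\subsection{Plain and Augmented Layers}
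Fix an undirected graph with $n$ vertices, at least one edge, and adjacency matrix $A$. Let $D$ be the diagonal matrix of row sums of $A+I$, and put $\tilde A=D^{-1/2}(A+I)D^{-1/2}$. We write $\sigma$ for entrywise ReLU, $\one$ for the all-ones vector, $J=\one\one^T$, and $\|\cdot\|$ for the Euclidean or operator norm. Inequalities between vectors or matrices are entrywise.

The two networks share the input $H^{(0)}=\hat H^{(0)}=X$ and the weights $W_l$:
\begin{equation}\label{eq:layers}
H^{(l+1)}=\sigma\big(SH^{(l)}W_l\big),\qquad
\hat H^{(l+1)}=\sigma\big((S+\gamma K_l)\hat H^{(l)}W_l\big).
\end{equation}
In the actual network, $S=\tilde A$ and $K_l$ is the attention mask $B$, the row-wise softmax of $HH^T$ at $H=\hat H^{(l)}$. As in the analysis of \cite{wd}, the projections inside the attention block are identities and $\tilde A$ is taken to be invertible. That analysis requires both $H^TH$ and $HH^T$ to be invertible, so all features and weights are $n\times n$.

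\subsection{Approximations of the Augmented Layer}
Wang and Deng replace $\tilde A$ by the positive definite matrix
\[
\tilde A'=(1+\epsilon)I+D^{-1/2}AD^{-1/2},\qquad \epsilon>0,
\]
and $B$ by a symmetric positive definite matrix $\hat B$, for which they suggest $HH^T$. We allow any such $\hat B$ that, like $B$, depends on $H$ only through $HH^T$. The replacement can be made nowhere, everywhere, or only in the factor $C_l:=S^{-1}K_l$. This gives three readings of their theorem.
\begin{center}
\begin{tabular}{llll}
\toprule
Model & $S$ & $K_l$ & $C_l$\\
\midrule
exact & $\tilde A$ & $B$ & $\tilde A^{-1}B$\\
surrogate & $\tilde A'$ & $\hat B$ & $(\tilde A')^{-1}\hat B$\\
mixed & $\tilde A$ & $\tilde A(\tilde A')^{-1}\hat B$ & $(\tilde A')^{-1}\hat B$\\
\bottomrule
\end{tabular}
\end{center}
Our proof of (S2) and our counterexample to (S1) cover all three.

\section{Theoretical Analysis}\label{sec:theory}
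\subsection{Overfitting}
We begin with the companion result \cite[Theorem 4.2]{wd}, which is independent of the rest of the paper. It concerns the following sign model.

\begin{assumption}\label{as:sign}
The graph is $\Delta$-regular and $\gamma=1/\Delta$. Each vertex has influence $+1$ or $-1$ on each other vertex, and each vertex receives both signs from its neighbors. A neighbor of $v$ contributes its influence divided by $\Delta$. Attention contributes $\gamma$ times the mean influence on $v$ of $r$ other vertices, which we may choose for each $v$.
\end{assumption}

\begin{theorem}\label{thm:drop}
Under Assumption~\ref{as:sign}, if $n\ge 2r$, the choices can be made so that attention cancels the contribution of a neighbor at every vertex.
\end{theorem}
\begin{proof}
Among the $n-1\ge 2r-1$ vertices other than $v$, some $r$ have the same influence on $v$. Choose them. Attention then contributes $\pm1/\Delta$, and some neighbor contributes the opposite amount.
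\end{proof}

\begin{remark}
The count in \cite{wd} is $a(r+1)^{3/2}n/4^r$ vertices, with a constant $a>\sqrt\pi$. For $r\ge2$, Theorem~\ref{thm:drop} implies it with $a=3$. For $r=1$ that count exceeds $n$. The original proof needs $n$ to be at least the Ramsey number $R(r+1,r+1)\ge r^2+1\ge2r$. Some lower bound on $n$ is necessary, since for $n=r+1$ every vertex attends to both signs.
\end{remark}

\subsection{Over-smoothing}
The next two assumptions come from \cite{wd}. The second is asserted there as a fact about $(\tilde A')^{-1}\hat B$. We have to assume it, because a product of symmetric matrices need not be symmetric.

\begin{assumption}\label{as:rank}
Every $\hat H^{(l)}$ is invertible.
\end{assumption}
\begin{assumption}\label{as:pd}
Every $C_l$ is symmetric, with smallest eigenvalue $c_l>0$.
\end{assumption}

\begin{definition}[\cite{oono}]
Let $U$ be the eigenspace of the largest eigenvalue of $S$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. The space $\mathcal M$ consists of the matrices whose columns lie in $U$, so that $\dM(H)=\|\Pi H\|_F$. Put $\lambda=\|\Pi S\|$ and $s=\sup_l\|W_l\|$.
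\end{definition}

Since $S$ is invertible and not scalar, $U\ne\mathbb R^n$ and $\lambda>0$. The regime of interest is $0<s\lambda<1$, and the Oono--Suzuki bound reads $\dM(H^{(l)})\le(s\lambda)^l\dM(X)$. By Assumption~\ref{as:rank}, an augmented layer is a plain layer with a different weight matrix:
\[
\hat H^{(l+1)}=\sigma\big(S\hat H^{(l)}\tilde W_l\big),\qquad
\tilde W_l=(\hat H^{(l)})^{-1}(I+\gamma C_l)\hat H^{(l)}W_l .
\]
The bound for the augmented network thus has $\hat s=\sup_l\|\tilde W_l\|$ in place of $s$. We quote it only to explain part (a) of the corrected theorem.

\begin{theorem}\label{thm:main}
The following hold in each of the three models. Parts (a) and (b) use Assumptions~\ref{as:rank} and~\ref{as:pd}, and part (c) uses neither.
\begin{itemize}
\item[(a)] \emph{Upper bounds.} If each $C_l$ commutes with $\hat H^{(l)}(\hat H^{(l)})^T$, then $\|\tilde W_l\|\ge(1+\gamma c_l)\|W_l\|$. If also the supremum $s$ is attained or $\inf_l c_l>0$, then $\hat s>s$, and so $(\hat s\lambda)^l=\omega((s\lambda)^l)$.
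\item[(b)] \emph{True distances.} If each $C_l$ commutes with $S$ and ReLU clips no entry in either network, then
\[
\dM(\hat H^{(l)})\ \ge\ \dM(H^{(l)})\prod_{k<l}(1+\gamma c_k).
\]
In particular, (S1) holds if $\sum_k c_k=\infty$.
\item[(c)] \emph{One layer.} If $W_l\ne0$, there is an invertible common input to layer $l$ for which $\dM(\hat H^{(l+1)})>\dM(H^{(l+1)})$ for all large $\gamma$. Thus (S2) holds.
\end{itemize}
\end{theorem}

Parts (a) and (b) rest on the same inequality.

\begin{lemma}\label{lem:expand}
Let $C$ be symmetric with smallest eigenvalue $c>0$, and let $P=I+\gamma C$. Then $\|Px\|\ge(1+\gamma c)\|x\|$ for all $x$. The same holds for $H^{-1}PH$ whenever $H$ is invertible and $C$ commutes with $HH^T$.
\end{lemma}
\begin{proof}
The first claim is the spectral theorem. For the second, write $H=RO$ with $R=(HH^T)^{1/2}$ and $O$ orthogonal. Since $R$ is a polynomial in $HH^T$, it commutes with $P$. Hence $H^{-1}PH=O^TPO$.
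\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:expand} gives $\|\tilde W_lx\|\ge(1+\gamma c_l)\|W_lx\|$. Take the supremum over unit vectors $x$, and then over $l$.

(b) Put $P_k=I+\gamma C_k$. Each $P_k$ commutes with $S$, and hence with $\Pi$, which is a polynomial in $S$. With no clipping, \eqref{eq:layers} therefore gives
\[
\Pi\hat H^{(l)}=P_{l-1}\cdots P_0\,\Pi H^{(l)}.
\]
Apply Lemma~\ref{lem:expand} to each column, once for each factor. Both distances are nonzero because $\hat H^{(l)}$ is invertible, and the product is at least $\gamma\sum_{k<l}c_k$.

(c) All orthogonal inputs $H$ have $HH^T=I$, so they give the same matrix $K=K_l$. It is invertible, because $\hat B$ is positive definite and so is $B=((e-1)I+J)/(e+n-1)$. Choose a coordinate vector $e_i\notin U$, a nonzero column $w$ of $W_l$, and an orthogonal $H$ that sends $w$ to a positive multiple of $K^{-1}e_i$. One column of $\sigma(KHW_l)$ is then a positive multiple of $e_i$, so $\dM(\sigma(KHW_l))>0$. By homogeneity and continuity,
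\[
\dM(\hat H^{(l+1)})=\gamma\,\dM\big(\sigma((\gamma^{-1}S+K)HW_l)\big)\longrightarrow\infty
\qquad(\gamma\to\infty),
\]
while $H^{(l+1)}$ does not depend on $\gamma$.
\end{proof}

\begin{remark}[The hypotheses of (a) and (b)]
The commutation in (a) is used without comment in the proof of \cite[Lemma 4.7]{wd}, between the sixth and seventh lines of its main display. In the surrogate model, Assumption~\ref{as:pd} gives $SC_l=\hat B=\hat B^T=C_lS$. So the commutation in (b) is automatic there, and the one in (a) is automatic too if $\hat B=HH^T$. No clipping occurs when $X$, $W_l$ and $K_l$ are nonnegative.
\end{remark}

\begin{remark}[The hypothesis of (c)]
If $W_l=0$, both outputs vanish, so (c) covers every case in which (S2) can hold. If the input must be nonnegative, then $W_l$ needs a positive entry, say in position $(k,j)$. In the exact model this suffices. For $H=te_ie_k^T$ with $t>0$, column $j$ of $BHW_l$ is a positive multiple of $\one/n+\alpha(t)e_i$, where $\alpha(t)=e^{t^2}/(e^{t^2}+n-1)-1/n$ is strictly increasing. This vector lies in $U$ for at most one $t$. Take another $t$, add a small positive multiple of $I$ to make $H$ invertible, and let $\gamma\to\infty$ as before.
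\end{remark}

\subsection{Over-smoothing in the Exact Model}
On irregular graphs there is a different reason for (S1), which needs neither Assumption~\ref{as:rank} nor Assumption~\ref{as:pd}. Convolution pulls the features toward $D^{1/2}\one$, while attention on small features pulls them toward $\one$.

\begin{theorem}\label{thm:exact}
Consider the exact model on a connected graph that is not regular. Suppose that $X\ge0$, that every $W_l\ge0$, and that $\hat H^{(l)}\to0$. Then $\lambda<1$, and there is $\kappa>0$ such that
\[
\dM(\hat H^{(l)})\ge\kappa\lambda^{-l}\,\dM(H^{(l)})\qquad\text{for all large } l.
\]
\end{theorem}
Since $\|B\|\le\sqrt n$, the condition $\hat H^{(l)}\to0$ holds whenever $s(1+\gamma\sqrt n)<1$. We use the Perron--Frobenius theorem in this form: if $T\ge0$ is symmetric and some power of $T$ has only positive entries, then $(T/\|T\|)^m\to pp^T$ for a positive unit eigenvector $p$.

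\begin{proof}
The matrix $\tilde A$ fixes $u=D^{1/2}\one\ge\one$. By Perron--Frobenius, $U=\mathbb Ru$ and $\lambda<1$. Put $Y_l=XW_0\cdots W_{l-1}$ and $T_k=\tilde A+\gamma K_k$. All these matrices are nonnegative, so
\[
H^{(l)}=\tilde A^lY_l,\qquad \hat H^{(l)}=T_{l-1}\cdots T_0Y_l,\qquad \dM(H^{(l)})\le\lambda^l\|Y_l\|_F .
\]
Since $\hat H^{(k)}\to0$, we have $T_k\to T:=\tilde A+\gamma J/n$. The vector $u$ is not constant, so $Tu=u+\gamma(\one^Tu/n)\one$ is not a multiple of $u$. The Perron vector $p$ of $T$ therefore lies outside $U$, and $v=\Pi p/\|\Pi p\|$ satisfies $v^Tp>0$.

Fix $m$ so large that all entries of $v^TT^m$ are positive. By continuity there is $\kappa>0$ with $v^TT_{l-1}\cdots T_{l-m}\ge\kappa u^T$ for all large $l$. Also $u^TT_k\ge u^T\tilde A=u^T$ for every $k$. Hence $v^T\hat H^{(l)}\ge\kappa u^TY_l\ge\kappa\one^TY_l\ge0$, and
\[
\dM(\hat H^{(l)})\ge\|v^T\hat H^{(l)}\|\ge\kappa\|\one^TY_l\|\ge\kappa\|Y_l\|_F .\qedhere
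\]
\end{proof}

\section{Counterexamples}\label{sec:counter}
\subsection{Failure of the Asymptotic Claim}
Take the 4-cycle. A symmetric circulant $4\times4$ matrix $H$ acts by scalars $x_0,x_1,x_2$ on the eigenspaces of $A$ for $2,0,-2$, which have dimensions $1,2,1$. In particular, all such matrices commute. The entries of $H$ at graph distance $0$, $1$ and $2$ are
\begin{equation}\label{eq:entries}
\tfrac14(x_0+2x_1+x_2),\qquad \tfrac14(x_0-x_2),\qquad \tfrac14(x_0-2x_1+x_2).
\end{equation}
The eigenvalues of $\tilde A$ are $(1,\frac13,-\frac13)$, and those of $\tilde A'$ are $(\frac53+\epsilon,1+\epsilon,\frac13+\epsilon)$. Both inverses have norm at most $3$. In every model $U=\mathbb R\one$, so $\dM(H)^2=2x_1^2+x_2^2$. Write $(\mu_0,\mu_1,\mu_2)$ for the eigenvalues of $S$.

\begin{theorem}\label{thm:counter}
Take any of the three models on the 4-cycle, with any $\gamma,\epsilon>0$, and with $\hat B=B$ or $\hat B=HH^T$. Let $W_l=wI$, where $\theta:=w\lambda\in(0,1)$. Let $X=\delta(I+J)$, where $\delta>0$ and $72\gamma\delta^2\le1-\theta^2$. Then, at every layer, both feature matrices are invertible, both $\hat B$ and $(\tilde A')^{-1}\hat B$ are symmetric positive definite, and
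\[
\tfrac12\,\dM(H^{(l)})\le\dM(\hat H^{(l)})\le\tfrac53\,\dM(H^{(l)}).
\]
Thus all the assumptions of \cite{wd} hold, and (S1) fails.
\end{theorem}

The reason is that the mask fades on $U^\perp$ as the features become smooth.

\begin{lemma}\label{lem:mask}
Let $H$ be an invertible symmetric circulant $4\times4$ matrix. Then each of $HH^T$ and $B$ is symmetric, circulant and positive definite, and its eigenvalues $(b_0,b_1,b_2)$ satisfy $b_1,b_2\le\dM(H)^2$.
\end{lemma}
\begin{proof}
For $HH^T$ we have $b_j=x_j^2$. By \eqref{eq:entries}, $B$ is then circulant with first row $(1,p,q,p)/N$, where
\[
p=e^{-(x_1^2+x_2^2)/2},\qquad q=e^{-x_1^2},\qquad N=1+2p+q .
\]
Its eigenvalues are $b_0=1$, $b_1=(1-q)/N$ and $b_2=(1-2p+q)/N$. They are positive because $p<\sqrt q<1$. Finally, $b_1\le1-q\le x_1^2$ and $b_2\le2(1-p)\le x_1^2+x_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
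The plain network has $H^{(l)}=(wS)^lX$, with eigenvalues $\delta w^l(5\mu_0^l,\mu_1^l,\mu_2^l)$. So $H^{(l)}$ is invertible and $0<\dM(H^{(l)})^2\le3\delta^2\theta^{2l}$.

We prove the following by induction. No clipping occurs in computing $\hat H^{(l)}$, this matrix is symmetric circulant, and its eigenvalues are those of $H^{(l)}$ multiplied by factors $r_0\ge1$ and $r_1,r_2\in[\frac12,\frac53]$. Together with Lemma~\ref{lem:mask}, this gives the theorem.

The case $l=0$ is clear. Assume the claim for all $k\le l$. Then $\hat H^{(k)}$ is invertible and $\dM(\hat H^{(k)})^2\le12\delta^2\theta^{2k}$. By Lemma~\ref{lem:mask}, $\gamma C_k$ is symmetric circulant, with eigenvalues $z_{k,0}>0$ and $|z_{k,j}|\le36\gamma\delta^2\theta^{2k}$ for $j=1,2$. The choice of $\delta$ gives $\sum_{k\le l}|z_{k,j}|\le\frac12$ for $j=1,2$.

The eigenvalues $x_j$ of the next pre-activation $wS(I+\gamma C_l)\hat H^{(l)}$ are those of $H^{(l+1)}$ multiplied by $r_j=\prod_{k\le l}(1+z_{k,j})$. Hence $r_0\ge1$, and $\frac12\le r_j\le e^{1/2}<\frac53$ for $j=1,2$. It follows that
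\[
x_0\ge5\delta(w\mu_0)^{l+1}\ge3\max(|x_1|,|x_2|).
\]
By \eqref{eq:entries} the pre-activation is nonnegative, so it equals $\hat H^{(l+1)}$.
\end{proof}

\begin{remark}
In this example $\tilde W_l=w(I+\gamma C_l)$, so $\hat s>s$. The upper bounds separate exponentially, while the distances stay within a constant factor. Thus Theorem~\ref{thm:main}(a) does not imply (S1). The example also shows that $\sum c_k=\infty$ cannot be dropped from Theorem~\ref{thm:main}(b). With small $w$, it shows that irregularity cannot be dropped from Theorem~\ref{thm:exact}.
\end{remark}

\subsection{Commutation and Clipping}
Two more hypotheses of Theorem~\ref{thm:main} cannot simply be deleted. Both examples use the surrogate model on the 4-cycle with the fixed mask $\hat B=I$. Then $C_l=S^{-1}$ satisfies Assumption~\ref{as:pd} and commutes with $S$, and $\sum c_l=\infty$.

\paragraph{Commutation in (a).}
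Let $x\ne0$ not be an eigenvector of $S$. Take an invertible layer input whose first two columns are $x$ and $2(I+\gamma S^{-1})x$, and let $W_l=we_1e_1^T$ with $w>0$. Then $\tilde W_l=\frac w2e_2e_1^T$, so attention halves the norm of the weight matrix.

\paragraph{No clipping in (b).}
Put $T=S+\gamma I$ and $F=ST^{-1}$. Let $Z$ have columns $z,e_2,e_3,e_4$, where $z=(1,0,1,-\beta)^T$ and $0<\beta\le1$. Take $X=T^{-1}Z$ and $W_l=W=\operatorname{diag}(w,w',w',w')$ with $0<w'<w<1/\lambda$. Only the first layer can clip, so for $l\ge1$,
\[
\hat H^{(l)}=T^{l-1}\sigma(Z)W^l,\qquad H^{(l)}=S^{l-1}\sigma(FZ)W^l .
\]
The matrix $\sigma(Z)$ is invertible and independent of $\beta$, and $F\to I$ as $\gamma\to0$. Fix $\gamma<\frac23$ so small that $\sigma(FZ)$ is invertible for all $\beta\in(0,1]$.

The eigenvalues of $F$ are $f_j=\mu_j/(\mu_j+\gamma)$. By \eqref{eq:entries}, the second entry of $Fz$ exceeds the fourth by $\beta f_1$, and it tends to $(f_0-f_2)/2>0$ as $\beta\to0$. Fix $\beta$ so that it is positive. Then $\sigma(Fz)$ has a nonzero component in the eigenspace of $\mu_1$, which is spanned by $e_1-e_3$ and $e_2-e_4$. The vector $\sigma(z)=(1,0,1,0)^T$ has none. Therefore
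\[
\dM(H^{(l)})=\Omega\big((w\mu_1)^l\big),\qquad
\dM(\hat H^{(l)})=O\big((w(\mu_2+\gamma))^l+(w'(\mu_0+\gamma))^l\big).
\]
Since $\mu_2+\gamma<\mu_1$, a small $w'$ gives $\dM(\hat H^{(l)})=o(\dM(H^{(l)}))$, the reverse of (S1).

\section{Conclusion}\label{sec:end}
The over-smoothing theorem of \cite{wd} is false as stated. Its one-layer claim holds for every nonzero weight matrix, and the comparison of upper bounds behind its asymptotic claim reduces to a polar decomposition once the tacit hypotheses are stated. The asymptotic claim itself fails on the 4-cycle, but it holds under the hypotheses of Theorem~\ref{thm:main}(b) or Theorem~\ref{thm:exact}. These are sufficient conditions. We have not characterized all the networks for which the claim holds.

\end{document}
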